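# An Exponential Backtracking Hierarchy for Inference-time Search with Finite-Precision Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Some methods for steering a diffusion model only move toward lower noise. Others inspect their samples and then backtrack. We prove that backtracking can give an exponential advantage over every method of the first kind, in a query model where the denoiser has finite precision. We construct finitely supported priors in dimension $O(\log N)$ on which best-of-$N$ needs about $N$ samples and, up to polylogarithmic factors, optimal search with $b<\log_2N$ backtracks needs $N^{1/(b+1)}$ queries. The verifier is a Gaussian measurement of one coordinate, and the denoiser may have any prescribed polylogarithmic number of correct bits. On other priors, one additional backtrack lowers the cost from nearly $N$ to polylogarithmic. For a second verifier, depth-first search with gradient steps has polylogarithmic cost, whereas removing either the backtracking or the gradient steps raises it to nearly $N$. Conversely, for data in the unit ball, backtracking by $\Delta$ in signal-to-noise ratio can be removed at a cost of $e^{O(\Delta)}$ times a polynomial, and this exponent is optimal up to a constant.

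## 1 Introduction

Breadth-first search (BFS) and depth-first search (DFS) differ in when they learn. BFS keeps many alternatives alive and advances them together. DFS examines a deep state and uses the outcome to revise an earlier decision. Whether width can replace such feedback is an old question in complexity theory (Papadimitriou & Sipser, 1984; Nisan & Wigderson, 1993).

The question returns in inference-time scaling of diffusion models. Zhang et al. (2025) unify particle methods as BFS, introduce a DFS that backtracks by re-noising, and combine both with gradient-based local search. In their experiments DFS beats BFS, and joint local and global search beats either part. Experiments cannot tell whether a better BFS would close these gaps. It has many sequential denoising steps in which to adapt, and when good intermediate values are supplied, particle methods are known to match backtracking (Golowich et al., 2026).

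We show that in general no BFS closes the gap. Our lower bounds allow arbitrary query points, arbitrary interaction between particles, full knowledge of the verifier, and unlimited computation. They assume that the model is accessed with finite precision, and they hold on priors that we construct. Our contributions are:

**i)** We prove a lifting theorem. On our priors, a whole denoising pass is equivalent to one nonadaptive batch of table lookups, up to a factor proportional to the number of bits of precision. This gives the scaling law $N^{1/(b+1)}$ and a strict hierarchy in the number of backtracks.

**ii)** We give a smooth verifier for which one-particle DFS with local search is exponentially faster than both the same DFS without local search and every method without backtracking.

**iii)** For data in the unit ball, we determine how deep a backtrack must be to matter, and how much precision makes it redundant. The latter result explains why our lower bounds need finite precision.

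## 2 Related Works

**Search without backtracking.** Particle methods (Wu et al., 2023; Li et al., 2024; Kim et al., 2025; Singhal et al., 2025), annealed Langevin MCMC (Du et al., 2023) and guidance with recurrence (Ye et al., 2024) evaluate the model at nonincreasing noise levels. Our one-pass lower bounds cover their training-free forms.

**Search with backtracking.** Re-noising is used by Uehara et al. (2025), Lee et al. (2025) and Zhang et al. (2025); see also Jeon & Tao (2026). Khan (2026) reports no empirical benefit from nonmonotone schedules in ordinary sampling. Rohatgi et al. (2025) analyze backtracking with an approximate value function, and Golowich et al. (2026) obtain particle guarantees under the same assumptions. The closest separation is due to Azarmehr et al. (2026), who show that rewinding a Markov chain can be exponentially better than running independent trajectories. Particles that resample solve their example. Our separation holds against all interacting algorithms.

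**Lower bounds.** Gupta et al. (2024) and Moitra et al. (2026) prove computational hardness of steering, and Xun & Price (2026) prove query lower bounds for unguided sampling. These results do not separate search strategies. Our instances are easy once backtracking is allowed.

**Techniques.** Hiding fine structure by matching moments follows Diakonikolas et al. (2017), and Gupta et al. (2024) use a related device for diffusion models. Our simulation adapts the idea of fixing predictable coordinates from presampling (Unruh, 2007) and communication lifting (Göös et al., 2017). The two table problems that we lift are classical: pointer chasing and LeadingOnes (Droste et al., 2002).

## 3 Backgrounds

### 3.1 Diffusion Models in Natural Coordinates

Let $p$ be a prior on the unit ball of $\mathbb R^d$, and write $p(\psi)=\int\psi\,dp$. We describe a noisy state $x_t=\alpha_tx_0+\sigma_t\epsilon$ by its signal-to-noise ratio $\gamma=\alpha_t^2/\sigma_t^2$ and its field $h=\alpha_tx_t/\sigma_t^2$. Define

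$$g_{h,\gamma}(x)=e^{\langle h,x\rangle-\gamma\|x\|^2/2},\qquad Z(h,\gamma)=p(g_{h,\gamma}),\qquad D(h,\gamma)=\frac{p(x\,g_{h,\gamma})}{Z(h,\gamma)}.$$

The posterior of $x_0$ is $p_{h,\gamma}\propto p\,g_{h,\gamma}$. Its mean $D$ is the denoiser $x_{0|t}$, and $Z$ is the density of $x_t$ up to a known factor. Denoising increases $\gamma$.

To *re-noise* $x$ to level $\gamma$ is to draw $h=\gamma x+\sqrt\gamma\,\epsilon$ with $\epsilon\sim\mathcal N(0,I)$. An exact *denoising run* from $(h,\gamma)$ returns a sample of $p_{h,\gamma}$.

### 3.2 Queries, Passes and Depth

A *query* is any pair $(h,\gamma)$ with $\gamma>0$. At *accuracy* $\eta\le1$, the reply consists of $\log Z(h,\gamma)$ and $D(h,\gamma)$, each with error at most $\eta$. An algorithm must work for all such replies. Derivatives of the denoiser, as used in guidance, are available approximately through finite differences at the same level.

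A *pass with tolerance* $\Gamma\ge1$ is a sequence of queries in which no level is below $1/\Gamma$ times an earlier level. An algorithm makes $r$ passes, or $r-1$ *backtracks*, if its queries always split into at most $r$ consecutive passes. Local search at a fixed level is therefore part of a pass, and so is re-noising within the tolerance. Returning to a stored noisy particle after a complete rollout counts as backtracking.

An algorithm has *depth* at most $\Delta$ if no level is more than $\Delta$ below an earlier level. It is *monotone* if its depth is zero.

## 4 Methods

**Problem Formulation.** Given a known verifier $f>0$, the task is to sample from $\tilde p\propto pf$. Each of our priors has a goal atom $x^*$ with $\tilde p(x^*)\ge1-1/N$. An algorithm *solves* a family if it outputs $x^*$ with probability at least $2/3$ on every member. A sampler with total variation error $1/4$ solves the family. Conversely, an algorithm that finds $x^*$ with probability $1-o(1)$ has sampling error $o(1)$.

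Throughout, $N=2^n$. We fix a constant $c_0\ge1$, an integer $n\le B\le n^{c_0}$ and a tolerance $1\le\Gamma\le n^{c_0}$, and take $n$ sufficiently large. The priors depend on these parameters. Lower bounds hold at accuracy $2^{-B}$ and tolerance $\Gamma$, even when the replies are a fixed function of the query. Upper bounds use tolerance 1.

### 4.1 Storing a Table in a Prior

A *table* is a map $F:\{\pm1\}^n\to\{0,\dots,n\}$ with exactly one zero, denoted $s^*$. Each cell $s$ also has a *key* $U(s)\in\{\pm1\}^m$, where $m=16n$. We arrange that keys can be discovered only at high noise, and that values can be read only at low noise and with the key.

Write $x=(a,u,z)\in\mathbb R^n\times\mathbb R^m\times\mathbb R$, so that $d=17n+1$. With $\beta=1/(2\sqrt n)$, define

$$p_{F,U}=\frac1{2N}\sum_s\delta_{\beta s}\otimes\delta_{\kappa U(s)}\otimes\pi_{F(s)}+\nu,\tag{1}$$

$$\nu=\tfrac12\,\mathrm{Unif}\big(\beta\{\pm1\}^n\big)\otimes\mathrm{Unif}\big(\kappa\{-1,0,1\}^m\big)\otimes\pi_\varnothing .$$

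We call the summands *keyed components* and $\nu$ the *background*. The scales $\kappa,\rho$ satisfy $40\rho^2\le\kappa^2m\le1/4$. Put

$$\theta=\frac{2^{-B}}{10},\qquad\gamma_0=\frac{80}{\kappa^2m}\ln\frac{3^{m+1}}{\theta},\qquad\gamma_1=\Gamma\gamma_0.$$

The probability laws $\pi_\varnothing,\pi_0,\dots,\pi_n$ on $[-\frac12,\frac12]$ must satisfy three conditions, in which $g=g_{h,\gamma}$ is one-dimensional and $h$ is arbitrary.

- **(A1)** $\pi_j$ has an atom of mass $w$ at $\rho j/(2n)$. The rest of $\pi_j$, and all of $\pi_\varnothing$, lie in $\{|z|\ge\rho\}$.
- **(A2)** $\pi_j(g)\le3e^{\gamma\rho^2/2}\pi_\varnothing(g)$ for all $\gamma$.
- **(A3)** For $\gamma\le\gamma_1$ and $\psi\in\{g,zg\}$, we have $|\pi_j(\psi)-\pi_\varnothing(\psi)|\le\theta\,\pi_\varnothing(g)$.

**Lemma 1.** *Let $\kappa\sqrt m=1/(6n)$. Conditions (A1)–(A3) can be met with $w=1/(32B)$, an admissible $\rho\ge n^{-O(1)}$, and laws supported on $\frac{\rho}{2n}\mathbb Z\cap[-\frac1{6n},\frac1{6n}]$.*

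We use this choice everywhere except in Theorem 5(c). The *marked atom* of cell $s$ is $(\beta s,\kappa U(s),\rho F(s)/(2n))$. The goal $x^*$ is the marked atom of $s^*$. Its prior mass is $w/(2N)=1/(64BN)$, so best-of-$N$ needs $\Theta(BN)$ exact samples.

Our first verifier is a Gaussian measurement of the last coordinate:

$$f_1(x)=e^{-\lambda z^2/2},\qquad\lambda=\frac{8n^2}{\rho^2}\Lambda,\qquad\Lambda=\ln\frac{2N^2}{w}.$$

Here $\lambda$ is polynomial in $n$. We have $f_1(x^*)=1$ and $f_1\le e^{-\Lambda}$ at every other atom, so $\tilde p(x^*)\ge1-1/N$.

### 4.2 One Pass Is One Round of Lookups

An *$r$-round table algorithm* looks up values of $F$ in $r$ batches. Each batch may depend only on earlier batches and on the algorithm's randomness. It succeeds if it looks up $s^*$.

**Theorem 1 (lifting).** *Let $\mathcal F$ be any family of tables, and let $\mathcal P$ consist of the priors $p_{F,U}$ with $F\in\mathcal F$ and arbitrary keys.*

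*(a) A deterministic $r$-round algorithm that succeeds on $\mathcal F$ with $q$ lookups yields an $r$-pass algorithm that always finds $x^*$ on $\mathcal P$ with $2q$ queries.*

*(b) An $r$-pass algorithm that solves $\mathcal P$ with $Q$ queries yields a randomized $r$-round algorithm with $50BQ$ lookups that succeeds with probability at least $1/2$ on every $F\in\mathcal F$.*

The difficulty in (b) is that a precise high-noise reply can depend on all $N$ keys. The algorithm might store many such replies and decide later which keys to extract. We show that a small set containing every key it will use in a pass can be identified before it reads any value in that pass.

## 5 Separations

### 5.1 The Scaling Law for Backtracking

The *prefix family* consists of the priors $p_{F,U}$ in which $F(s)$ is $n$ minus the length of the common prefix of $s$ and $s^*$.

**Theorem 2.** *For $1\le r\le n$, the least number $Q_r$ of queries that solves the prefix family in $r$ passes satisfies*

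$$\frac{N^{1/r}}{100B(n+2)}\le Q_r\le4rN^{1/r}.$$

*Even reaching distance $1/10$ from $x^*$ with probability $2/3$ requires $N^{3/(4r)}/(100B(n+2))$ queries.*

On this family, no one-pass method improves on best-of-$N$ by more than a polylogarithmic factor. One backtrack gives a square root, and two give a cube root. Polynomial cost in $n$ is possible with $O(n/\log n)$ passes and requires $\Omega(n/\log n)$.

### 5.2 Every Additional Backtrack Can Be Decisive

**Theorem 3.** *For each $1\le r\le\sqrt N$, some family of priors of the form (1) can be solved in $r+1$ passes with $2(rn+1)$ queries, but requires $N/(400rnB)$ queries in $r$ passes.*

For $r\le n^{O(1)}$, the first $r-1$ backtracks thus save at most a polylogarithmic factor, and the next makes the cost polylogarithmic in $N$.

### 5.3 Joint Local and Global Search

The algorithms above are tailored to the construction. Standard search also gains exponentially. The following loop is the DFS of Zhang et al. (2025), specialized to a fixed return level, with evaluation and one guidance step at the clean end.

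> **Algorithm 1 (DFS with local search).** Set $x=0$ and repeat:
> 1. Re-noise $x$ to level $n^2$ and replace it by the result of a denoising run.
> 2. If $f(x)\ge2$, return $x$.
> 3. Set $x\leftarrow x+\nabla\log f(x)$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Put $\chi_j(z)=\chi(2nz/\rho-j)$ and

$$\log f_2(x)=\Lambda\chi_0(z)-\frac12\sum_{j=1}^n\chi_j(z)\,a_{n+1-j}^2 .$$

This verifier does not depend on $F$ or $U$. It equals $e^\Lambda$ at $x^*$ and is at most 1 at every other atom, so again $\tilde p(x^*)\ge1-1/N$.

**Theorem 4.** *On the prefix family with verifier $f_2$:*

*(a) Every one-pass algorithm needs $\Omega(N/(nB))$ queries.*

*(b) Algorithm 1 without step 3 needs $\Omega(BN)$ exact denoising runs.*

*(c) Algorithm 1 returns $x^*$ within $O(n^2B)$ runs with probability $1-o(1)$. These runs can be implemented with $n^{O(1)}$ queries.*

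For $f_1$, selection can replace the gradient step, in the spirit of Uehara et al. (2025).

**Proposition 1.** *Let $3\le r\le n$ and $P=256nB(4r)^{\lceil n/r\rceil}$. Start at $x=0$. In each of $r$ passes, re-noise $P$ copies of $x$ to a suitable fixed level, denoise them exactly, and keep the result with the largest $f_1$. On the prefix family this finds $x^*$ with probability $1-o(1)$. For $r=n$ it can be implemented with $n^{O(1)}$ queries.*

### 5.4 When Backtracking Can Be Removed

**Theorem 5.** *Consider priors on the unit ball and an algorithm of depth at most $\Delta$ that makes $Q$ queries at accuracy $\eta$.*

*(a) A monotone algorithm simulates it, with failure probability at most $1/100$, using $O(e^{2\Delta}Q^2/\eta^2)$ queries at accuracy $\eta/100$.*

*(b) For some $J=O(\Delta+\ln(2/\eta))$, a monotone algorithm simulates it using $(J+1)Q$ queries at accuracy $e^{-O(J\ln(JQ))}$.*

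*(c) There is a constant $c>0$ such that, for every large $\Delta$, some family in dimension $O(\Delta)$ with a verifier of the form $f_1$ has the following property. At accuracy $e^{-c\Delta}$, depth $\Delta$ permits a solution with $O(\Delta)$ queries, whereas every monotone solution needs $e^{c\Delta}$.*

Removing backtracks of depth $\Delta$ therefore requires, in the worst case, exponentially many queries in $\Delta$ or linearly many bits. By (a) and (b), either resource suffices up to the stated overheads.

## 6 Limitations and Conclusion

We have shown that the number of backtracks is a resource for inference-time scaling that polynomially many particles and guidance steps cannot always replace. The priors are constructed, and we make no claim about the size of the advantage on natural data. The lower bounds do not cover methods that have an additional trained value function or posterior sampler. They also cannot extend to exact arithmetic with our oracle, by Theorem 5(b). Finding verifiable conditions on a trained model under which one pass is optimal remains open.

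## A Appendix Overview

Appendix B proves Lemma 1 and Theorem 1. Appendix C proves Theorems 2 and 3. Appendix D proves Theorem 4 and Proposition 1, and Appendix E proves Theorem 5.

We write $H_2$ for binary entropy. We use the standard fact that a Hamming ball of radius $cM$ in $\{\pm1\}^M$, with $c\le1/2$, has at most $2^{H_2(c)M}$ points.

## B Details about the Lifting Theorem

### B.1 Proof of Lemma 1

Put $k=4B$ and $\rho=1/(6k\sqrt{\gamma_1})$. Since $2880n^2\le\gamma_1\le n^{O(1)}$, we have $40\rho^2\le\kappa^2m$, $4k\rho\le1/(6n)$ and $\rho\ge n^{-O(1)}$.

Work in the variable $y=z/\rho$. After rescaling $h$, we have $g(y)=e^{hy-\tau y^2/2}$ with $\tau=\gamma\rho^2$.

Let $G$ be the $4k$ odd integers in $(-4k,4k)$, and let $I$ be the $2k$ odd integers in $(-2k,2k)$. Define the node polynomial and the Lagrange coefficients

$$\omega(y)=\prod_{i\in I}(y-i),\qquad L_i(\zeta)=\frac{\omega(\zeta)}{(\zeta-i)\,\omega'(i)},\qquad\zeta\in[0,\tfrac12].$$

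For $1\le l\le k$, we have $|\omega'(\pm(2l-1))|=2^{2k-1}(k+l-1)!\,(k-l)!$, which is smallest at $l=1$. Also $|\zeta-i|$ is smallest at $i=1$. Hence

$$|L_i(\zeta)|\le L_1(\zeta)=\frac{1+\zeta}2\prod_{o=3,5,\dots,2k-1}\frac{o^2-\zeta^2}{o^2-1}\le\prod_{l\ge2}\frac{l^2}{l^2-1}=2.$$

Let $\pi_\varnothing$ be uniform on $G$. With $\zeta=j/(2n)$, set

$$\pi_j=\pi_\varnothing+\frac1{8k}\mathcal E,\qquad\mathcal E=\delta_\zeta-\sum_{i\in I}L_i(\zeta)\,\delta_i .$$

This is a probability measure because $|L_i|\le2$ and $\sum_iL_i=1$. Condition (A1) holds with $w=1/(8k)$. Condition (A2) follows from $\pi_j\le2\pi_\varnothing+\delta_\zeta/(8k)$ and

$$g(\zeta)\le e^{\tau/2}\max\{g(1),g(-1)\}.\tag{2}$$

For (A3), we have $\tau\le1/(36k^2)$. Since $4k\rho\le1$, it suffices to show $|\mathcal E(\psi)|\le\theta\sum_Gg$ for $\psi\in\{g,\ yg/(4k)\}$.

*Case $|h|\ge1/8$.* Here $|\mathcal E(\psi)|\le5ke^{|h|(2k-1)}$. An endpoint of $G$ gives $\sum_Gg\ge e^{|h|(4k-1)-1/4}$. The ratio is at most $7ke^{-k/4}$.

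*Case $|h|<1/8$.* Hermite's remainder formula gives

$$\mathcal E(\psi)=\frac1{2\pi\mathrm i}\oint_{|y|=8k}\frac{\omega(\zeta)}{\omega(y)}\,\frac{\psi(y)}{y-\zeta}\,dy .$$

On the circle, $|\omega(\zeta)/\omega(y)|\le9^{-k}$ and $|\psi|\le2e^{k+1}$. Thus $|\mathcal E(\psi)|\le4e(e/9)^k$. Since $\sum_Gg\ge e^{-\tau/2}$, the ratio is at most $12e^{-k}$.

In both cases the ratio is at most $48Be^{-B}$, which is below $\theta$ for large $n$. ∎

The rest of this appendix uses only (A1)–(A3), the scale conditions of Section 4.1, and the bounds $\kappa,\rho\ge n^{-O(1)}$ and $\ln(1/w)\le n^{O(1)}$.

### B.2 Reading a Cell: Proof of Theorem 1(a)

To read cell $s$, make two queries. In both, take $h_a=Ms$, with $M$ large enough that the other cells have total posterior mass at most $1/N$. A known $M=n^{O(1)}$ suffices.

**First query.** Use $h=(Ms,0,0)$ and $\gamma=1$. Within cell $s$, the keyed component has posterior weight at least $1/(1+e^{1/2})>1/3$. The background has $u$-mean zero by symmetry. Since $\kappa\gg2^{-n}$, the signs of the $u$-part of the reply equal $U(s)$.

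**Second query.** Use $h=(Ms,\gamma_2\kappa U(s),0)$ at level

$$\gamma_2=\frac8{3\rho^2}\ln\frac{2N}w .$$

Within cell $s$, an atom is reweighted by $e^{-\gamma_2R^2/2}$, where $R$ is the distance of its $(u,z)$-part from $(\kappa U(s),0)$. The marked atom has conditional prior mass $w/2$ and $R\le\rho/2$. All other atoms have $R\ge\rho$, so their posterior mass is at most $(2/w)e^{-3\gamma_2\rho^2/8}=1/N$. The reply is within $O(2^{-n})$ of the marked atom, and rounding gives $F(s)$.

For a batch of lookups, make all first queries and then all second queries. This is one pass. Once $s^*$ has been read, $x^*$ is known exactly. ∎

### B.3 An Accurate Oracle That Hides the Table

Say that $h$ *opens* $s$ if $h_{u,i}U(s)_i\le0$ for fewer than $m/20$ indices $i$. A fixed $h$ opens at most $2^{H_2(1/20)m}\le2^{0.29m}$ possible keys.

For a query $(h,\gamma)$, write $g=g_{h,\gamma}$ and form a measure $p'$ from $p=p_{F,U}$ in two steps.

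1. If $\gamma\ge\gamma_0$, delete the keyed components of all cells that $h$ does not open.
2. If $\gamma\le\gamma_1$, replace each remaining $\pi_{F(s)}$ by $\pi_\varnothing$.

The oracle reports $\log\nu(g)+\log\big(p'(g)/\nu(g)\big)$, with the second term rounded to a multiple of $2^{-B}/4$. It also reports $p'(xg)/p'(g)$, with coordinates rounded to multiples of $2^{-B}/(4\sqrt d)$.

**Lemma 2.** *This oracle has accuracy $2^{-B}$. For a fixed query:*

*(i) if $\gamma\le\gamma_1$, the reply depends only on $U$ and takes at most $2^{2B(d+1)}$ values;*

*(ii) if $\gamma\ge\gamma_0$, the reply is determined by the opened cells, their keys and their values.*

*Proof.* Suppose that $\gamma\ge\gamma_0$ and $s$ is not opened. Replace by zero every coordinate of $\kappa U(s)$ with $h_{u,i}U(s)_i\le0$. This produces a point of $\kappa\{-1,0,1\}^m$ and multiplies $g$ by at least $e^{\gamma\kappa^2m/40}$. By (A2), the ratio of the $g$-mass of the keyed component to that of the background in the same cell is at most

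$$3^me^{-\gamma\kappa^2m/40}\cdot3e^{\gamma\rho^2/2}\le3^{m+1}e^{-\gamma\kappa^2m/80}\le\theta .$$

Step 1 therefore changes $p(g)$ and $p(xg)$ by at most $\theta\nu(g)\le\theta p'(g)$. By (A3), step 2 changes them by at most $\theta p'(g)$ and $2\theta p'(g)$, respectively. Before rounding, the log-normalizer has error at most $4\theta$ and the mean has error at most $5\theta$. Rounding adds at most $2^{-B}/8$, which proves the accuracy claim.

For (i), $p'$ does not involve $F$, and $\nu\le p'\le(1+3^m)\nu$. Each of the $d+1$ rounded numbers thus takes at most $2^{2B}$ values. Claim (ii) is immediate from step 1. ∎

### B.4 The Simulation: Proof of Theorem 1(b)

If $Q>N$, look up the whole table and run the algorithm. Assume now that $Q\le N$.

The simulator draws uniform independent keys $U$ and the algorithm's coins, and imitates the oracle of Lemma 2. It starts a new pass only when the tolerance forces one, which minimizes the number of passes. It aborts if the algorithm exceeds $r$ passes or $Q$ queries.

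Within a pass, call a query *early* if it precedes the first query with $\gamma>\gamma_1$, and *late* otherwise. Every late query has $\gamma>\gamma_1/\Gamma=\gamma_0$. We treat the output $\hat x$ as one more late query of the last pass, with $h=\hat x$ and no reply.

The simulator keeps a *record* consisting of the early replies and the answers to the tests below. Conditional on the record, $U$ is uniform among the key lists consistent with it. This conditional law can be computed without further lookups. Each pass is handled as follows.

1. Answer the early queries correctly. By Lemma 2(i), this needs no values of $F$.
2. Before the first late query, repeat this test for as long as possible. Choose, by a fixed rule, an unexposed cell $s$ and a key $v$ with $\Pr[U(s)=v\mid\text{record}]\ge2^{-m/2}$. Record whether $U(s)=v$. If so, declare $s$ *exposed*.
3. Look up all newly exposed cells in one batch.
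4. Answer the late queries as though they opened no unexposed cell. By Lemma 2(ii), this needs only known keys and values.

Step 2 terminates because no pair $(s,v)$ is tested twice. There are at most $r$ batches. Fix $F$ and the algorithm's coins for the next two estimates.

**The simulation is rarely wrong.** Condition on the record after step 2. The simulated late queries of this pass are then determined, because their replies are functions of the record. Every unexposed key takes each value with probability below $2^{-m/2}$. A given late query therefore opens an unexposed cell with probability at most

$$N\,2^{0.29m}\,2^{-m/2}=2^{-2.36n}.$$

There are at most $2N$ late queries in total. Except with probability $2^{-n}$, none opens an unexposed cell. In that case the simulation agrees with the true execution, and $\hat x=x^*$ implies that $s^*$ was exposed and looked up.

**Few cells are exposed.** Let $S$ be the final set of exposed cells, and let $H$ be the entropy of the final record in bits. A record fixes $|S|$ keys, so its probability is at most $2^{-m|S|}$. Hence $H\ge m\,\mathbb E|S|$.

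We bound $H$ from above by the chain rule. An early reply contributes at most $2B(d+1)$. A test with conditional success probability $\xi\ge2^{-m/2}$ contributes

$$H_2(\xi)\le\xi\log_2(e/\xi)\le\xi\,(m/2+2).$$

The expected sum of these success probabilities is $\mathbb E|S|$. Therefore

$$m\,\mathbb E|S|\le2B(d+1)Q+(m/2+2)\,\mathbb E|S|.$$

With $m=16n$ and $d=17n+1$, this gives $\mathbb E|S|\le5BQ$.

Finally, abort before any batch that would take the total above $50BQ$ lookups. By Markov's inequality this has probability at most $1/10$. The simulator succeeds with probability at least $2/3-1/10-2^{-n}\ge1/2$. It also reproduces the algorithm's output except with probability $1/10+2^{-n}$. ∎

## C Details about the Table Problems

### C.1 Proof of Theorem 2

For the upper bound, in each round look up all extensions of the known prefix by $\lceil n/r\rceil$ bits, or by all remaining bits, padding arbitrarily. This reaches $s^*$ with at most $2rN^{1/r}$ lookups. Apply Theorem 1(a).

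For the lower bound, apply Theorem 1(b) with $q=50BQ$ and take $s^*$ uniform. Fix the simulator's randomness so that it succeeds for at least $N/2$ values of $s^*$.

The answers to a batch are determined by one cell with the longest matching prefix and by the length $l$ of that prefix. Indeed, these reveal the first $\min\{l+1,n\}$ bits of $s^*$, and no cell of the batch matches further. Each batch thus has at most $q(n+2)$ answer vectors, and there are at most $(q(n+2))^r$ transcripts. A successful transcript identifies $s^*$. Hence $(q(n+2))^r\ge N/2$, which gives the bound.

If $\|\hat x-x^*\|\le1/10$, then the signs of $\hat x_a$ differ from $s^*$ in at most $1/(100\beta^2)=n/25$ positions. Each transcript can therefore succeed for at most $2^{H_2(1/25)n}\le N^{1/4}$ values of $s^*$. Because the simulator reproduces the output, the same count gives $(q(n+2))^r\ge N^{3/4}/2$. ∎

### C.2 Proof of Theorem 3

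Form $N'=\lfloor N/n\rfloor$ disjoint blocks of $n$ cells. Let $b_0$ be the first block, and let $b_1,\dots,b_r$ be distinct other blocks. For $i<r$, block $b_i$ stores the binary name of $b_{i+1}$ using the values 1 and 2. The first cell of $b_r$ has value 0. All remaining cells have value 1. Following the names takes $r+1$ rounds and $rn+1$ lookups, so Theorem 1(a) gives the upper bound.

Now choose $b_1,\dots,b_r$ uniformly and consider an $r$-round algorithm with $q$ lookups. Define an auxiliary execution, cut off at the same budgets, that answers round $i$ as though every block other than $b_0,\dots,b_{i-1}$ contained only ones.

In that execution, the lookups of round $i$ depend only on $b_1,\dots,b_{i-1}$ and the coins. Each meets one of $b_i,\dots,b_r$ with probability at most $r/(N'-r)$. If this never happens, the true and auxiliary executions coincide and miss the zero.

Success with probability $1/2$ thus requires $q\ge(N'-r)/(2r)\ge N/(8rn)$. Theorem 1(b) completes the proof. ∎

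## D Details about Search by Re-noising

### D.1 The Re-noising Kernel

Write $v=(u,z)$. Under Lemma 1, every atom satisfies $\|v\|^2\le R^2:=1/(18n^2)$. Let $P_\pm$ be the densities of $\mathcal N(\pm\beta\sqrt\gamma,1)$ and put

$$\vartheta(\gamma)=\int\frac{P_+P_-}{P_++P_-}\le\frac12\int\sqrt{P_+P_-}=\frac12e^{-\gamma/(8n)}.$$

This function is continuous and tends to $1/2$ as $\gamma\to0$.

For $a\in\{0,\pm\beta\}^n$, define the *ideal move* as follows. Independently, flip the sign of each nonzero coordinate with probability $\vartheta(\gamma)$ and give each zero coordinate a uniform sign. This produces a cell $s'$. Then draw $v'$ from the prior conditional on that cell.

**Lemma 3.** *Let $\gamma\le9n^2$, $a\in\{0,\pm\beta\}^n$ and $\|v_0\|\le R$. Re-noise $(a,v_0)$ to level $\gamma$ and denoise exactly. The probability of each outcome is between $1/4$ and $10$ times its probability under the ideal move.*

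*Proof.* Let $\mu$ be the posterior given only $h_a$. The prior on cells is uniform, so the average of $\mu$ over $h_a$ is the law of the ideal move. The full posterior has density $L(v')/\mu(L)$ with respect to $\mu$, where

$$L(v)=e^{\langle h_v,v\rangle-\gamma\|v\|^2/2},\qquad h_v=\gamma v_0+\sqrt\gamma\,\epsilon .$$

The field $h_v$ is independent of $h_a$. Fix $h_a$ and average over $h_v$. By Jensen's inequality,

$$\mathbb E\frac{L(v')}{\mu(L)}\ge\exp\big(\mathbb E\log L(v')-\log\mathbb E\,\mu(L)\big)\ge e^{-5\gamma R^2/2}.$$

Also $\mu(L)\ge e^{\mu(\log L)}$. With $\bar v=\mu(v)$, this gives

$$\mathbb E\frac{L(v')}{\mu(L)}\le e^{\gamma R^2/2}\,\mathbb E\,e^{\langle h_v,v'-\bar v\rangle}\le e^{9\gamma R^2/2}.$$

Both claims follow from $\gamma R^2\le1/2$. ∎

### D.2 Implementing Denoising Runs

**Lemma 4.** *On the priors of Lemma 1, any $K\le n^{O(1)}$ denoising runs can be implemented with $n^{O(1)}$ queries and joint total variation error $o(1)$. Runs started together at one level use one pass.*

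*Proof.* We use the standard stochastic localization sampler (Montanari, 2023). Let $X\sim p_{h,\gamma}$ and $Y_\tau=\tau X+W_\tau$, where $W$ is an independent Brownian motion. In its own filtration, $Y$ is a Brownian motion with drift

$$M_\tau=\mathbb E[X\mid Y_{\le\tau}]=D(h+Y_\tau,\gamma+\tau),$$

and $M$ is a martingale in the unit ball.

Run the Euler scheme with step $\tau_0$ up to time $T$, using the oracle's replies as drifts. Martingale increments are orthogonal, so freezing the exact drift within each step causes expected integrated squared error at most $\tau_0$. By Girsanov's theorem and the chain rule, the KL divergence from the exact paths to the simulated paths is at most $K(\tau_0+T4^{-B})$.

For an exact path, $Y_T/T=X+\mathcal N(0,I/T)$. All atoms lie on a known lattice with spacing at least $n^{-O(1)}$. For a sufficiently large $T=n^{O(1)}$, rounding recovers all $K$ samples with probability $1-o(1)$. Take $\tau_0=1/(nK)$ and apply Pinsker's inequality. Simultaneous runs advance in lockstep, so their levels are nondecreasing. ∎

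### D.3 Proof of Theorem 4

**(a)** This is Theorem 2 with $r=1$, whose proof does not depend on the verifier.

**(b)** The ideal move from $x=0$ has law $p$, so by Lemma 3 the first sample has law at most $10p$. Re-noising followed by denoising preserves $p$. If we ignore the stopping rule, every later sample therefore also has law at most $10p$. The probability of seeing $x^*$ within $K$ runs is at most $10K/(64BN)$.

**(c)** The gradient of $\log f_2$ vanishes at unmarked atoms. At a marked atom with $F(s)=j\ge1$, step 3 sets $a_{n+1-j}$ to zero and changes nothing else. This coordinate is the first incorrect bit of $s$.

Define the *progress* of a sample as the length of its correct prefix, or $n+1$ if the sample is $x^*$. Lemma 3 at $\gamma=n^2$ gives three facts.

- Progress can decrease only if a nonzero coordinate flips. This has probability at most $5ne^{-n/8}$ per run.
- From an unmarked atom, the next sample is the marked atom of the same cell with probability at least $w/10$.
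- From a marked atom other than $x^*$, the next sample has greater progress with probability at least $1/10$.

From any sample other than $x^*$, progress thus increases within two runs with probability at least $w/100$. It fails to increase within $2\lceil100n/w\rceil$ runs, without having decreased, with probability at most $e^{-n}$. At most $n+1$ increases are needed. A union bound gives success within $O(n^2/w)=O(n^2B)$ runs with probability $1-o(1)$. Lemma 4 supplies the implementation. ∎

### D.4 Proof of Proposition 1

Choose $\gamma\le8n\ln n$ with $\vartheta(\gamma)=1/r$, and let $\ell=\lceil n/r\rceil$. Suppose that at the start of pass $i$ the first $\min\{(i-1)\ell,n\}$ bits are correct. The ideal move makes the first $\min\{i\ell,n\}$ bits correct with probability at least

$$(1-1/r)^n\,r^{-\ell}\ge(4r)^{-\ell}.$$

This also holds for the first move from $x=0$.

By Lemma 3, each particle is a marked atom with such a prefix with probability at least $(w/8)(4r)^{-\ell}=n/P$. Some particle has this property except with probability $e^{-n}$. The verifier $f_1$ ranks marked atoms above unmarked ones, and orders them by prefix length. The selected particle therefore has the property too.

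Induction gives success with probability at least $1-re^{-n}$. For $r=n$ there are $O(n^3B)$ runs, so Lemma 4 applies. ∎

## E Details about Depth and Precision

We prove Theorem 5. Write $A=ZD$. Estimates of $Z$ and $A$ with errors at most $\eta Z/10$ yield a reply of accuracy $\eta$.

**(a)** Suppose that the algorithm asks for $(h,\gamma)$. Let $T$ be the highest level requested so far, including this one, and put $s=T-\gamma\in[0,\Delta]$. The Hubbard–Stratonovich identity $e^{s\|x\|^2/2}=\mathbb E\,e^{\sqrt s\langle\epsilon,x\rangle}$, used for steering by Moitra et al. (2026), gives

$$(Z,A)(h,\gamma)=\mathbb E\,(Z,A)(h+\sqrt s\,\epsilon,\,T).$$

By Jensen's inequality,

$$\mathbb E\,Z(h+\sqrt s\,\epsilon,T)^2\le e^{2\Delta}Z(h,T)^2\le e^{2\Delta}Z(h,\gamma)^2 .$$

The same second-moment bound holds for $A$, because $\|A\|\le Z$.

Average over $O(e^{2\Delta}Q/\eta^2)$ independent draws. By Chebyshev's inequality, both averages have error at most $\eta Z(h,\gamma)/20$, except with probability $1/(100Q)$. Oracle errors of $\eta/100$ add less than $\eta Z(h,\gamma)/20$. All these queries are at level $T$, which never decreases. A union bound over the $Q$ replies completes the simulation.

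**(b)** Let $J=\lceil C(\Delta+\ln(2/\eta))\rceil$ for a large constant $C$. For the $i$th request $(h,\gamma)$, let $T$ be the highest level requested so far plus $(i-1)/Q$. Query $(h,T+s_j)$ with $s_j=j/(JQ)$ for $j=0,\dots,J$. These levels are nondecreasing over the whole execution.

For $y\in[0,\frac12]$, interpolate $s\mapsto e^{-sy}$ at the points $s_j$, and evaluate the interpolant at $s_*=\gamma-T\in[-\Delta-1,0]$. The coefficients $c_j$ do not depend on $y$, and

$$\Big|e^{-s_*y}-\sum_jc_je^{-s_jy}\Big|\le e^{\Delta+1}\frac{(\Delta+2)^{J+1}}{(J+1)!}\le\frac\eta{20},$$

$$\sum_j|c_j|\le(J+1)\big((\Delta+2)JQ\big)^J .$$

Substitute $y=\|x\|^2/2$ and integrate against $g_{h,T}\,dp$ and $x\,g_{h,T}\,dp$. We have $Z(h,T+s_j)\le Z(h,T)\le Z(h,\gamma)$. Hence $\sum_jc_j(Z,A)(h,T+s_j)$ approximates both parts of $(Z,A)(h,\gamma)$ within $\eta Z(h,\gamma)/20$. Oracle accuracy

$$\frac{\eta}{100\sum_j|c_j|}\ge e^{-O(J\ln(JQ))}$$

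adds at most the same error.

**(c)** Use (1) with $B=n$, $\Gamma=1$, $\kappa\sqrt m=1/2$ and $\rho=1/16$. Then $\gamma_1=O(n)$. In place of Lemma 1, take

$$\pi_\varnothing=\mathrm{Unif}\{\pm\rho\},\qquad\pi_j=(1-w)\pi_\varnothing+w\,\delta_{\rho j/(2n)},\qquad w=\frac\theta3e^{-\gamma_1\rho^2/2}.$$

Condition (A1) is immediate. By (2), $g(\rho j/(2n))\le2e^{\gamma\rho^2/2}\pi_\varnothing(g)$, which gives (A2) and (A3). The proofs of Theorems 1 and 2 therefore apply to this version of the prefix family.

At accuracy $2^{-n}$, a monotone algorithm needs $\Omega(2^n/n^2)$ queries. The $n$-pass algorithm uses at most $4n$ queries and needs only inverse-polynomial accuracy. Its levels are 1 and $\gamma_2$, and $\gamma_2\le C'n$ for a constant $C'$ because $\ln(1/w)=O(n)$. Taking $n=\lfloor\Delta/C'\rfloor$ and $c$ sufficiently small proves the claim. ∎
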